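\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\trans}{^{\rm T}}
\newcommand{\norm}[1]{\Vert#1\Vert}

\title{Matrix Completion for Survey Data: Attaining the Risk of an Oracle That Knows the Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large health surveys ask many questions, and nearly every question is skipped by some participants. Mao, Wang and Yang (2019) imputed such data by matrix completion. With $n$ participants, $L$ questions, rank $r$ and response probabilities at least $p$, they bounded the mean squared error by a multiple of $r\log(n)/(Lp)$. Apart from the logarithm, this order cannot be improved in the worst case, but it does not decrease with $n$ and it is the same for every population. We replace it by the exact risk of an oracle that knows the population and lacks only the link between respondents and population rows. One penalized likelihood estimator attains this risk up to a remainder, with leading constant one when response probabilities are constant within imputation classes. For a fixed rank, a fixed number of covariate classes and comparable response probabilities, the remainder is $[L+\min\{n,(Lp)^{r/2}\}]/(nLp)$ up to logarithms, and this order is optimal. No incoherence or signal strength condition is needed. Exponential family answers are covered directly, and arbitrary bounded answers are covered with respect to the least favorable error law. The main tool is an inequality that bounds the total imputation error over all questions by a single Hellinger distance.
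\end{abstract}

\section{Introduction}

Surveys such as the National Health and Nutrition Examination Survey (NHANES) put a long questionnaire to a much larger number of people. The NHANES extract analyzed by Mao, Wang and Yang (2019) has $5\,735$ participants and 146 items, with an average missing rate of about one third. The many participants reveal a great deal about how answers vary together, while each participant reveals only a limited amount about his or her own missing answers.

Hot deck imputation fills a gap from similar respondents, and multiple imputation fills it from a joint model. Mao, Wang and Yang (2019) instead modeled the mean matrix $\bA_n$ of the sample as a regression on covariates plus a matrix of rank $r_B$. Their Theorem~1 bounds the errors of the two components, and their Theorem~2 combines the bounds into
\begin{equation}\label{eq:old}
(nL)^{-1}\norm{\wt\bA_n-\bA_n}_F^2\le C r_B\log(n)/(Lp),
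\end{equation}
where $\wt\bA_n$ is their estimator and $p$ is the smallest response probability. They require $Lp$ to be at least of order $\log n$, and $n$ to be at least of order $L^3$ up to logarithms.

Related work treats answers of mixed types (Mao, Wang, Wang and Yang, 2024) and richer response mechanisms (Mao, Wong and Chen, 2021; Chen, Niu, Xu and Zhu, 2026). In standard completion models the logarithm can be removed (Klopp, 2015; Liu and Weng, 2024), and the resulting order is minimax (Koltchinskii, Lounici and Tsybakov, 2011). With normal errors, incoherence and a strong signal, a Cram\'er--Rao type bound is attained together with its constant (Chen, Fan, Ma and Yan, 2019). These bounds do not use the way in which respondents are distributed within the low-dimensional space. That distribution matters, as the faster rates for clustered matrices show (Gao, Lu, Ma and Zhou, 2016).

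We improve \eqref{eq:old} population by population. Let $R^*$ be the smallest risk of any rule that imputes a cell from the rest of its row, where the rule may depend on the entire population. In the basic case of categorical covariates, fixed rank and comparable response probabilities, our estimator satisfies
\begin{equation}\label{eq:new}
\frac{1}{nL}E\norm{\wh\bA_n-\bA_n}_F^2\le R^*+\mathrm{polylog}(n)\,\frac{L+\min\{n,(Lp)^{r_B/2}\}}{nLp}.
\end{equation}

The result has three features. First, the leading term is exact. It is at most of the minimax order and can be exponentially smaller. When units are drawn independently from a super-population, no method has a smaller risk than the oracle on the missing cells. Second, the remainder is optimal up to logarithms. It vanishes as $n$ grows even if $L$ is fixed, whereas \eqref{eq:old} then diverges. Third, there is no condition on singular values, incoherence or the size of the inclusion probabilities. The price is an estimator defined by a finite search, for which we have no polynomial-time algorithm, and a condition on the error laws if the oracle is to see the unrounded answers.

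The benchmark comes from compound decision theory (Robbins, 1951). The closest results are the regret bounds for mixture maximum likelihood of Jiang and Zhang (2009), Saha and Guntuboyina (2020) and Soloff, Guntuboyina and Sen (2025). We follow their strategy of passing from Hellinger distance to regret. Their results concern normal vectors with known covariances, and the multivariate bounds deteriorate exponentially in the ambient dimension, which here is $L$. Wang and Stephens (2021) developed empirical Bayes matrix factorization, and Zhong, Su and Fan (2022) proved asymptotic Bayes optimality for fully observed spiked matrices of proportional dimensions. To our knowledge, neither the regret rate in \eqref{eq:new} nor the inequality behind it, Lemma~\ref{lem:key}, has appeared before.

Section~\ref{sec:setup} describes the model, the oracle and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:end} lists what remains open. All proofs are in the Supplementary Materials at the end of the paper.

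\section{Basic Setup}\label{sec:setup}

\subsection{Notation, Assumption and Model}

A finite population has covariates $\bX_N\in\mathbb R^{N\times d}$ and answers $y_{ij}=a_{ij}+\epsilon_{ij}$ with centered errors. The sampled units are labeled $1,\ldots,n$, and $\bA_n=(a_{ij})\in\mathbb R^{n\times L}$. Selection may depend on the covariates and the means, but not on the errors or the response indicators. We condition on the sample.

Let $r_{ij}$ indicate response. Its mean is $p_{ij}$, and $\eta_{ij}$ is the logit of $p_{ij}$. We observe $O_{ij}=y_{ij}$ if $r_{ij}=1$ and $O_{ij}=*$ otherwise. Write $O_i$ for row $i$ and $O_{i,-j}$ for that row without question $j$. The analyst divides the sample into $H\ge1$ imputation classes using covariates or design variables. Unit $i$ belongs to class $h(i)$, and class $h$ has $n_h\ge1$ units.

The law of $y_{ij}$ is indexed by a parameter $\zeta_{ij}$. For example, $\zeta_{ij}=a_{ij}$ for binary or Poisson answers, and $\zeta_{ij}=(a_{ij},\sigma_j^2)$ for normal answers with unknown variances. Put $\xi_{ij}=(\zeta_{ij},\eta_{ij})$ and call $\bxi_i=(\xi_{i1},\ldots,\xi_{iL})\in\mathbb R^{L'}$ the \emph{profile} of unit $i$. Our structural assumption is that the profiles span a space of dimension at most $k$. Mao, Wang and Yang (2019) assume
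\begin{equation}\label{eq:model}
\bA_N=\bX_N\bbeta^*+\bB_N^*,\qquad \mathrm{rank}(\bB_N^*)=r_B,\qquad \eta_{ij}=(1,\mathbf x_i\trans)\boldsymbol\gamma_j.
\end{equation}
In the examples above, this gives $k=r_B+d+1$. Our assumption also allows nonresponse to depend on the latent factors.

For a generic profile $\bxi=(\xi_1,\ldots,\xi_L)$, let $a_j(\bxi)$ be the mean and $p_j(\bxi)$ the response probability for question $j$. Let $Q_j(o_j\mid\xi_j)$ be the density of the recorded cell, including its mass at $*$. Put $P_{\bxi}(o)=\prod_jQ_j(o_j\mid\xi_j)$, and $P_G=\int P_{\bxi}\,dG(\bxi)$ for a distribution $G$ of profiles. Marginal densities are written as $P_G(o_{-j})$ or $P_G(o_S)$.

\subsection{The Population Oracle}

For a matrix $\bM=(m_{ij})$, we consider the loss in \eqref{eq:old} and its restriction to the missing cells,
\[
\mL_{\rm all}(\bM)=\frac1{nL}\sum_{i,j}(m_{ij}-a_{ij})^2,\qquad
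\mL_{\rm mis}(\bM)=\frac1{nL}\sum_{i,j}(1-r_{ij})(m_{ij}-a_{ij})^2 .
\]
A \emph{rule} is a family $g=(g_{hj})$ of measurable functions. It produces the matrix with entries $g_{h(i)j}(O_{i,-j})$. For either loss, the oracle risk is
\[
R^*=\inf_g E\mL(g),
\]
and we write $R^*_{\rm all}$ or $R^*_{\rm mis}$ when the choice matters. There is no smoothness or parametric restriction on $g$. The minimizing rule may use the whole population, the list of sampled profiles and the error laws. It must only apply the same function to all members of a class.

Every distribution $G$ of profiles defines the functions
\begin{equation}\label{eq:rule}
g_j^G(o_{-j})=\frac{\int a_j(\bxi)\,p_j(\bxi)\,P_{\bxi}(o_{-j})\,dG(\bxi)}{\int p_j(\bxi)\,P_{\bxi}(o_{-j})\,dG(\bxi)}.
\end{equation}
Let $G_h^*$ be the empirical distribution of the profiles in class $h$, and let $\bA_n^\circ$ be the matrix produced by \eqref{eq:rule} with $G=G_h^*$ in class $h$. Define
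\[
\delta=\max\{|\eta_{ij}-\eta_{i'j}|:h(i)=h(i'),\ 1\le j\le L\}.
\]
If $\delta=0$, then $\bA_n^\circ$ attains $R^*$ for both losses; see Section~\ref{sec:exp}. This is the case under \eqref{eq:model} when the covariates are categorical and the classes are their levels.

\subsection{Estimation of $\bA_n$}

We estimate $G_1^*,\ldots,G_H^*$ by discrete distributions on a common unknown subspace. With $\mathcal Z$, $\bar\eta_{hj}$ and $K$ as in Conditions C1 and C2 below, let
\[
\Xi_h=\{\bxi:\zeta_j\in\mathcal Z\text{ and }|\eta_j-\bar\eta_{hj}|\le K+1\text{ for all }j\},\qquad
\Gamma=n^{-10}\mathbb Z\cap[-n,n].
\]
A \emph{candidate} of size $s\le n$ consists of a matrix $\bV\in\Gamma^{L'\times k}$ and $s$ triples $(h_\alpha,w_\alpha,\mathbf c_\alpha)$. Here $h_\alpha$ is a class, $w_\alpha\in\Gamma$ is positive, $\mathbf c_\alpha\in\Gamma^k$ and $\bV\mathbf c_\alpha\in\Xi_{h_\alpha}$. Every class must occur. The candidate defines $\bG=(G_1,\ldots,G_H)$, where $G_h$ puts masses proportional to $w_\alpha$ on the points $\bV\mathbf c_\alpha$ with $h_\alpha=h$. Its penalty is
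\[
\mathrm{pen}(\bG)=\{kL'+(k+2)s+1\}\log|\Gamma|.
\]
There are at most $|\Gamma|^{kL'+(k+2)s}$ candidates of size $s$, so $\sum_{\bG}e^{-\mathrm{pen}(\bG)}\le1$. Let $\wh\bG$ maximize
\begin{equation}\label{eq:crit}
\sum_{i=1}^n\log P_{G_{h(i)}}(O_i)-2\,\mathrm{pen}(\bG),
\end{equation}
a minimum complexity criterion in the sense of Barron and Cover (1991). The estimator $\wh\bA_n$ is produced by \eqref{eq:rule} with $G=\wh G_h$ in class $h$. If there is no candidate, set $\wh\bA_n=\mathbf 0$.

\subsection{Comparison with Hot Deck Imputation and Multiple Imputation}

The oracle is an idealized fractional hot deck (Kim and Fuller, 2004). Every member of the class is a donor, each donor supplies its noiseless mean, and donors are weighted by how well they explain the recipient's other answers. The estimator replaces these unavailable donors by $s$ synthetic ones.

The fitted model is a latent class model, as used for multiple imputation by Vermunt et al.\ (2008) and Si and Reiter (2013). We do not assume that the population consists of a few latent classes. The low-rank constraint reduces the number of parameters from order $Ls$ to order $k(L+s)$, which is why the two terms in the remainder of \eqref{eq:new} are added and not multiplied.

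\section{Asymptotic Properties}\label{sec:theory}

We first compare $\wh\bA_n$ with the oracle. We then bound the oracle risk and show that the comparison is sharp. Fix $K\ge2$. The positive constants $c$ and $C$ depend only on $K$ and the families in C1, and may change between occurrences. We use the following conditions.

\begin{enumerate}
\item[C1] The $y_{ij}$ are independent, with densities $\exp[\vartheta(\zeta_{ij})\trans T(y)-\psi\{\vartheta(\zeta_{ij})\}]$ from a known minimal exponential family in which $y$ is an affine function of $T(y)$. The map $\vartheta$ is real analytic near a compact convex set $\mathcal Z$, takes values in the interior of the natural parameter space, and satisfies $\norm{\vartheta(\zeta)-\vartheta(\zeta')}\ge\norm{\zeta-\zeta'}/K$ on $\mathcal Z$. Each $\zeta_{ij}$ lies in $\mathcal Z$, at distance at least $1/K$ from its boundary. The family may vary with $j$ within a fixed finite list.
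\item[C2] The $r_{ij}$ are independent of each other and of the answers, and $p\le p_{ij}\le1-1/K$. Numbers $\bar\eta_{hj}$ with $|\eta_{ij}-\bar\eta_{h(i)j}|\le K$ are available.
\item[C3] The profiles span a space of dimension at most $k$, where $k\ge1$ is known.
\item[C4] $n\ge3$, $L\le n$, $k\le n$ and $p\ge1/n$.
\end{enumerate}

Condition C1 covers binary, multinomial, Poisson and normal answers. It is stronger than the moment condition of Mao, Wang and Yang (2019), to which Corollary~\ref{cor} returns. In C2, one can take $\bar\eta_{hj}=0$ when the response probabilities are bounded away from zero. When $p\to0$, C2 requires them to be comparable within each class and question. The logits of the observed class response rates may then be used as $\bar\eta_{hj}$, provided that $\delta\le K-1$ and $\min_hn_hp\ge C\log n$; see Section~\ref{sec:main}. Condition C4 puts no lower bound on $L$.

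The remainder depends on how many different kinds of respondents the sample contains. Let $\rho_{hj}$ be the average of $p_{ij}$ over class $h$, and put
\[
\norm{\bxi}_h^2=\sum_{j=1}^L\rho_{hj}\norm{\xi_j}^2 .
\]
Let $M_n$ be the smallest number of groups into which the sample can be divided so that each group lies in one class $h$ and its profiles have $\norm{\cdot}_h$-diameter at most one. Let $n_0$ be the number of distinct pairs $(h(i),\bxi_i)$. Let $k_0\le k$ be the largest affine dimension of the profiles of a class. For a sufficiently large $C$, define
\begin{equation}\label{eq:Delta}
s_n=\min\{n_0,\ (C\log n)^{k_0}M_n\},\qquad
\Delta_n=Ck^2\log^5(n)\,\frac{L+s_n}{nLp}.
\end{equation}
The estimator does not need to know $M_n$, $n_0$ or $k_0$.

\begin{theorem}\label{thm:main}
Assume Conditions C1--C4, and let $\mL$ be $\mL_{\rm all}$ or $\mL_{\rm mis}$. With probability at least $1-Cn^{-2}$,
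\[
\mL(\wh\bA_n)\le e^{\delta}\{\mL(\bA_n^\circ)+\Delta_n\}
\qquad\text{and}\qquad
\mL(\wh\bA_n)\le \frac{Ck^2\log n}{Lp}.
\]
Moreover,
\[
E\mL(\wh\bA_n)\le e^{\delta}(R^*+\Delta_n).
\]
\end{theorem}

Let $\bar L=\max_h\sum_j\rho_{hj}$, the largest class average of the expected number of answers. The profiles of a class have diameter at most $C\bar L^{1/2}$, so a volume comparison gives
\begin{equation}\label{eq:cover}
M_n\le H(1+C\bar L^{1/2})^{k_0}.
\end{equation}
Under \eqref{eq:model} with categorical covariates, $\delta=0$ and $k_0\le r_B$. For fixed $H$, $d$ and $r_B$, with $p_{ij}\asymp p$ and $Lp\ge1$, this proves \eqref{eq:new}. If also $r_B\le5$, the sample sizes required for \eqref{eq:old} already give $\Delta_n=o\{1/(Lp)\}$. For bounded continuous covariates with bounded logistic slopes, one can use cubes of side $t$ as classes, which gives $e^\delta=1+O(t)$.

The two components in Theorem~1 of Mao, Wang and Yang (2019) are linear images of $\bA_n$. If $\bD_n$ is the diagonal matrix of inclusion probabilities, they are
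\[
\bbeta^{*\prime}=(\bX_n\trans\bD_n^{-1}\bX_n)^{-1}\bX_n\trans\bD_n^{-1}\bA_n,\qquad
\bB_n^{*\prime}=\bD_n^{-1/2}(\bA_n-\bX_n\bbeta^{*\prime}).
\]
Define $\wh\bbeta'$ and $\wh\bB_n'$ by substituting $\wh\bA_n$. Suppose, as those authors do, that the inclusion probabilities are of order $n/N$ and that the eigenvalues of $n^{-1}\bX_n\trans\bX_n$ are of order one. Since orthogonal projections are contractions, $L^{-1}\norm{\wh\bbeta'-\bbeta^{*\prime}}_F^2$ and $(NL)^{-1}\norm{\wh\bB_n'-\bB_n^{*\prime}}_F^2$ are then both $O\{\mL_{\rm all}(\wh\bA_n)\}$. Thus Theorem~\ref{thm:main} also controls both components.

The next theorem describes the size of the leading term.

\begin{theorem}\label{thm:oracle}
Assume Conditions C1--C4. Let $\gamma$ be the smallest distance $\norm{\bxi_i-\bxi_{i'}}_h$ between distinct profiles in a common class $h$, with $\gamma=\infty$ if there is no such pair. Then
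\[
R^*_{\rm mis}\le R^*_{\rm all}\le C\min\left\{\frac{\mathrm{rank}(\bA_n)}{Lp},\ n_0e^{-c\gamma^2}\right\}.
\]
\end{theorem}

The leading term therefore never exceeds the minimax order. If $\gamma^2\ge C\log n$ and $n_0\le L$, the whole risk of $\wh\bA_n$ is $O\{k^2\log^5(n)/(np)\}$. For fixed rank, this is smaller than \eqref{eq:old} by a factor $L/n$, up to logarithms. Theorem~\ref{thm:main} covers all populations between these two extremes with the same estimator.

Neither the leading term nor the order of the remainder can be improved.

\begin{theorem}\label{thm:lower}
(a) Suppose that the profiles are drawn independently, with one distribution for each class, and that C1 and C2 hold given the profiles. Every estimator $\wt\bA_n$, even one that knows these distributions, satisfies $E\mL_{\rm mis}(\wt\bA_n)\ge ER^*_{\rm mis}$.

(b) Let $H=1$, $p_{ij}=p\le1/2$, $n\ge3$ and $L\le n$, and let the errors be standard normal. There is an absolute constant $C_0$ with the following property. Let $r$ and $s$ be positive integers with $\kappa=Lp/(C_0r\log n)\ge1$ and $s\le\min(n,\kappa^{r/2})$. For every estimator $\wt\bA_n$, there is a matrix $\bA_n$ with entries in $[-1,1]$, rank at most $r$ and at most $s$ distinct rows, such that
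\[
R^*_{\rm all}\le n^{-3}\qquad\text{and}\qquad
E\mL_{\rm all}(\wt\bA_n)\ge E\mL_{\rm mis}(\wt\bA_n)\ge\frac{L+s}{64\,nLp}.
\]
\end{theorem}

When $\delta=0$, part (a) shows that the imputation risk of $\wh\bA_n$ is within $E\Delta_n$ of the best possible risk for each super-population. In the setting of part (b) with $r$ fixed, Theorems~\ref{thm:main} and~\ref{thm:lower} together with \eqref{eq:cover} give
\[
\inf_{\wt\bA_n}\ \sup_{\mathrm{rank}(\bA_n)\le r,\ \norm{\bA_n}_\infty\le1}\{E\mL(\wt\bA_n)-R^*\}
\asymp\frac{L+\min\{n,(Lp)^{r/2}\}}{nLp}
\]
up to powers of $\log n$. Hence, up to logarithms, the excess over the oracle is uniformly negligible relative to $1/(Lp)$ exactly when $n\gg L+(Lp)^{r/2}$.

Condition C1 can be dropped by rounding. Given $b>0$, clip each observed answer to $[-b,b]$. Then replace the clipped value $y$, independently across cells, by $\pm b$ with probabilities $(1\pm y/b)/2$.

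\begin{corollary}\label{cor}
Let the answers be independent with arbitrary unknown laws, and assume C2--C4 with $\zeta_{ij}=a_{ij}/b$. Compute $\wh\bA_n$ from the rounded answers. Define $\bA_n^\circ$ and $R^*$ by the model in which the answers take the values $\pm b$ and have means $a_{ij}$.

(a) If $|y_{ij}|\le b$ and $|a_{ij}|\le(1-2/K)b$, then Theorem~\ref{thm:main} holds with $\Delta_n$ and $Ck^2\log(n)/(Lp)$ multiplied by $b^2$. Here $R^*$ is the largest oracle risk over all answer laws on $[-b,b]$ with the given means.

(b) If instead $|a_{ij}|\le K$ and $E\exp(|\epsilon_{ij}|/K)\le2$, the same bounds hold with $b=C\log n$.
\end{corollary}

The moment condition in (b) is equivalent, up to constants, to the Bernstein condition of Mao, Wang and Yang (2019).

Finally, any existing worst-case guarantee can be kept. Given a pilot estimator $\wt\bA_n$ and a radius $\varrho$, let $\check\bA_n$ be the projection of $\wh\bA_n$ onto the Frobenius ball of radius $\varrho$ about $\wt\bA_n$. Whenever that ball contains $\bA_n$, convexity gives
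\[
\norm{\check\bA_n-\bA_n}_F\le\min\{2\varrho,\ \norm{\wh\bA_n-\bA_n}_F\}.
\]
With the pilot and radius from \eqref{eq:old}, $\check\bA_n$ satisfies \eqref{eq:old} up to a factor of four under the original conditions. On the same event, its loss $\mL_{\rm all}$ is no larger than that of $\wh\bA_n$.

\section{Concluding Remarks}\label{sec:end}

We have replaced a worst-case bound for survey matrix completion by the oracle risk of the population at hand, and we have found the cost of not knowing that population up to logarithms. The results are theoretical, and no numerical study is reported.

Three questions remain. First, we do not know whether the same regret is attainable in polynomial time. If a numerical method misses the maximum of \eqref{eq:crit} by $t$, the proof adds $Ckt\log^4(n)/(nLp)$ to $\Delta_n$. Second, the powers of $k$ and $\log n$ in \eqref{eq:Delta} are probably not sharp. Third, our arguments do not cover selection that depends on the errors, or dependence within a row that the profile does not explain.

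\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Materials}

We may assume that $n$ exceeds a large constant, since the losses are bounded and $C$ can be enlarged. Put $q=\lceil8\log n\rceil$, so that $2^{-q}\le n^{-5}$.

\section{Preliminaries}

Fix a class $h$ and write $\rho_j=\rho_{hj}$. The set $\Xi_h$ is convex and contains the true profiles of the class.

\begin{lemma}\label{lem:cell}
The following statements hold uniformly over $j$ and $\bxi,\bxi'\in\Xi_h$.

(a) $p_j(\bxi)\asymp\rho_j$, $\norm{\xi_j-\xi_j'}\le C$ and $|a_j(\bxi)-a_j(\bxi')|\le C\norm{\xi_j-\xi_j'}$. The answer has second moment at most $C$.

(b) $\int\{Q_j(o\mid\xi_j)^{1/2}-Q_j(o\mid\xi_j')^{1/2}\}^2\ge c\rho_j\norm{\xi_j-\xi_j'}^2$.

(c) There is a function $\Lambda_j(o)$ such that $\norm{\nabla Q_j}\le\Lambda_jQ_j$, $\norm{\nabla^2Q_j}\le\Lambda_j^2Q_j$ and $\int\Lambda_j^2Q_j\le C\rho_j$, with derivatives taken in $\xi_j$. The function $(1+\Lambda_j^2)\sup_{\xi_j}Q_j$ is integrable.

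(d) For some $c_0>0$, $Q_j(o\mid\xi_j+z)$ is holomorphic in the complex vector $z$ for $\norm z<3c_0$, and in that region
\[
\int|Q_j(o\mid\xi_j+z)|^2/Q_j(o\mid\xi_j)\le1+C\rho_j\norm z^2.
\]
\end{lemma}

\begin{proof}
On $\Xi_h$, the logit $\eta_j$ is bounded above and ranges over an interval of bounded length. Hence $p_j$ and its derivative in $\eta_j$ are of order $\rho_j$, and $1-p_j\ge c$. The convex hull of $\vartheta(\mathcal Z)$ is a compact subset of the interior of the natural parameter space. On it, $\psi$ has bounded derivatives and is strongly convex, and $\norm{T(y)}$ has a uniformly bounded exponential moment. This gives (a).

The integral in (b) is at least $(p_j^{1/2}-p_j'^{1/2})^2$ plus $(p_jp_j')^{1/2}$ times the squared Hellinger distance between the two answer laws. The affinity of those laws is
\[
\exp[\psi\{(\vartheta+\vartheta')/2\}-\{\psi(\vartheta)+\psi(\vartheta')\}/2]\le\exp(-c\norm{\vartheta-\vartheta'}^2),
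\]
which proves (b).

For (c), differentiate and take $\Lambda_j(*)=C\rho_j^{1/2}$ and $\Lambda_j(y)=C\{1+\norm{T(y)}\}$. For the last claim, enclose $\vartheta(\mathcal Z)$ in a polytope in the interior of the natural parameter space, and bound $e^{\vartheta\trans T}$ by its sum over the vertices.

For (d), compactness gives a common radius of holomorphy, and the extended density still integrates to one. The integral in (d) therefore equals
\[
1+\int|Q_j(o\mid\xi_j+z)/Q_j(o\mid\xi_j)-1|^2Q_j(o\mid\xi_j).
\]
The modulus in this expression is at most $C\rho_j\norm z$ at $o=*$, and at most $C\norm z\{1+\norm{T(y)}\}e^{Cc_0\norm{T(y)}}$ at $o=y$. Take $c_0$ small.
\end{proof}

Let $J$ be a set of questions, and let $S$ contain each question outside $J$ independently with probability $t\in[1/2,1]$. Affinities multiply over coordinates, so parts (a) and (b) give
\begin{equation}\label{eq:aff}
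E_S\int\{P_{\bxi}(o_S)P_{\bxi'}(o_S)\}^{1/2}\le\exp(C|J|-c\norm{\bxi-\bxi'}_h^2).
\end{equation}

Until the end of Section~\ref{sec:exp}, write $G^*=G_h^*$ and $P=P_{G^*}$, and let $G$ be the class-$h$ component of a fixed candidate. Each of $G$ and $G^*$ has at most $n$ atoms. Together their atoms span a space $\mathcal V$ of dimension at most $2k$. Take a $\norm{\cdot}_h$-orthonormal basis $(e^{(l)})$ of $\mathcal V$ and put $v_j=\rho_j\sum_l\norm{e_j^{(l)}}^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lev}
\rho_j\norm{\xi_j}^2\le v_j\norm{\bxi}_h^2\quad(\bxi\in\mathcal V),\qquad \sum_jv_j\le2k.
\end{equation}
Let $E_i$ denote expectation when $O\sim P_{\bxi_i}$, and define
\[
W=\{P_G(O)/P(O)\}^{1/2},\qquad \mH^2=\int(P_G^{1/2}-P^{1/2})^2,\qquad
\ell_i^G=\sum_j\rho_j\{g_j^G(O_{-j})-a_{ij}\}^2.
\]

\begin{lemma}\label{lem:tail}
There is a constant $C_1$ such that, for every unit $i$ of the class and every $t\ge1$,
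\[
E_i[W1\{\ell_i^G>C_1kt\}]\le Cn^3e^{-ct}.
\]
This also holds for $G=G^*$, in which case $W=1$.
\end{lemma}

\begin{proof}
Let $G$ have atoms $\bxi_\alpha$ with masses $w_\alpha$. Call an atom far if $\norm{\bxi_\alpha-\bxi_i}_h^2>t$. Let $\varpi_j$ be the posterior mass of the far atoms under $G$ given $O_{-j}$. By Jensen's inequality, Lemma~\ref{lem:cell}(a) and \eqref{eq:lev},
\[
\rho_j\{g_j^G(O_{-j})-a_{ij}\}^2\le C(v_jt+\varpi_j).
\]
Hence, for $C_1$ large, $\ell_i^G>C_1kt$ forces $\varpi_j>1/L$ for some $j$. On that event, $P_G(O_{-j})\le L\sum_{\rm far}w_\alpha P_{\bxi_\alpha}(O_{-j})$.

Since $P\ge P_{\bxi_i}/n$, the Cauchy--Schwarz inequality gives
\[
E_i(W\mid O_{-j})\le\{nP_G(O_{-j})/P_{\bxi_i}(O_{-j})\}^{1/2}.
\]
Therefore, by \eqref{eq:aff} with $J=\{j\}$,
\[
E_i[W1\{\varpi_j>1/L\}]\le(nL)^{1/2}\sum_{\rm far}w_\alpha^{1/2}\int\{P_{\bxi_\alpha}(o_{-j})P_{\bxi_i}(o_{-j})\}^{1/2}\le CnL^{1/2}e^{-ct}.
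\]
Sum over $j$ and use $L\le n$.
\end{proof}

\section{From Hellinger Distance to Imputation Error}

Let $\bar E$ denote expectation under $(P+P_G)/2$. Define
\[
u=\frac{P_G(O)}{P(O)+P_G(O)},\qquad
u_j=\frac{P_G(O_{-j})}{P(O_{-j})+P_G(O_{-j})},\qquad
\mD=\sum_j\bar E(u-u_j)^2 .
\]
Also put $\chi=4u(1-u)$, $\chi_j=4u_j(1-u_j)$ and $f_j=g_j^G(O_{-j})-g_j^{G^*}(O_{-j})$.

\begin{lemma}\label{lem:key}
We have $\mD\le Ck\log^4(n)(\mH^2+n^{-5})$ and $\sum_j\rho_j\bar E(\chi_j^2f_j^2)\le C\mD$.
\end{lemma}

Treating the questions separately would give only $\mD\le L\mH^2$. To avoid the factor $L$, we reveal a random fraction $t$ of the row and show that the information gained is nearly a low-degree polynomial in $t$. Random revelation is used in a related way by Montanari (2008). Derivatives of posterior quantities are bounded by posterior moments, for the Gaussian channel, in Guo et al.\ (2011).

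\begin{proof}
\emph{Step 1: random revelation.} Toss a fair coin to choose $G$ or $G^*$, draw an atom $\alpha$ from the chosen distribution, and draw $O\sim P_{\bxi_\alpha}$. The atoms of the two distributions are labeled separately. There are at most $2n$ labels, with probabilities $w_\alpha$.

Let $u_S$ be the posterior probability of $G$ given $O_S$, and put $F(S)=\bar Eu_S^2$. Let $\phi(t)$ be the mean of $F(S)$ when $S$ contains each question independently with probability $t$. Since $u_S=\bar E(u\mid O_S)$, $\bar Eu=1/2$ and
\[
\bar E(u-1/2)^2=\int\frac{(P_G-P)^2}{8(P+P_G)}\le\frac{\mH^2}4,
\]
we have
\begin{equation}\label{eq:range}
0\le\phi(t)-1/4\le\mH^2/4\qquad(0\le t\le1).
\end{equation}
Differentiating the polynomial $\phi$ gives $\phi'(1)=\sum_j\bar E(u^2-u_j^2)=\mD$ and
\begin{equation}\label{eq:der}
\phi^{(q)}(t)=\sum_{J}E_S\sum_{J'\subseteq J}(-1)^{q-|J'|}F(S\cup J').
\end{equation}
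Here $J$ runs over ordered $q$-tuples of distinct questions, and $S$ is as in \eqref{eq:aff}.

\emph{Step 2: interpolation.} Fix $J$, $S$ and $O_S$. Let $\pi_\alpha$ be the posterior probabilities of the labels. Put $\bxi_0=\sum_\alpha\pi_\alpha\bxi_\alpha\in\Xi_h\cap\mathcal V$ and $x_\alpha=\norm{\bxi_\alpha-\bxi_0}_h$. For $z\in[0,1]^J$, let
\[
D(z,o_J)=\sum_\alpha\pi_\alpha\prod_{j\in J}Q_j\{o_j\mid\xi_{0j}+z_j(\xi_{\alpha j}-\xi_{0j})\}.
\]
Let $U$ be the same sum restricted to the labels of $G$, and put $\Psi(z)=\int U^2/D$, with integration over $o_J$.

If $z$ is the indicator of $J'\subseteq J$, then $\Psi(z)=\bar E(u_{S\cup J'}^2\mid O_S)$. Moreover,
\[
\partial_j\Psi=\int\{2(U/D)\,\partial_jU-(U/D)^2\,\partial_jD\}
\]
vanishes whenever $z_j=0$. Indeed, $U/D$ is then free of $o_j$, while $\partial_jU$ and $\partial_jD$ integrate to zero over $o_j$. Taylor's formula in each variable now gives
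\begin{equation}\label{eq:taylor}
\sum_{J'\subseteq J}(-1)^{q-|J'|}\Psi(1_{J'})=\int_{[0,1]^J}\prod_{j\in J}(1-z_j)\Big(\prod_{j\in J}\partial_j^2\Big)\Psi(z)\,dz .
\end{equation}
The bounds of the next step and Lemma~\ref{lem:cell}(c) justify differentiation under the integral.

\emph{Step 3: derivatives of the integrand.} Let $\langle\cdot\rangle$ denote the average over $\alpha$ with weights proportional to the summands of $D$. Put $\lambda_j=\Lambda_j(o_j)(v_j/\rho_j)^{1/2}$. For $\nu\in\{0,1,2\}^J$, Lemma~\ref{lem:cell}(c), \eqref{eq:lev} and Jensen's inequality give
\[
\max(|\partial^\nu U|,|\partial^\nu D|)\le D\,\langle x^{|\nu|}\rangle\prod_j\lambda_j^{\nu_j}
\le D\,\langle x^{2q}\rangle^{|\nu|/(2q)}\prod_j\lambda_j^{\nu_j}.
\]
Every derivative of $U^2/D$ is a linear combination of terms of the form $D^{-m}$ times a product of $m+1$ derivatives of $U$ or $D$, possibly of order zero. Initially $m=1$. Differentiating such a term produces terms whose absolute coefficients sum to $2m+1$, and raises $m$ by at most one. After $2q$ differentiations, the absolute coefficients therefore sum to at most $(5q)^{2q}$. Consequently,
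\[
\Big|\Big(\prod_{j\in J}\partial_j^2\Big)\frac{U^2}D\Big|\le(5q)^{2q}\,D\,\langle x^{2q}\rangle\prod_{j\in J}\lambda_j^2 .
\]
Integrate over $o_J$ and use $\int\lambda_j^2Q_j\le Cv_j$. The absolute value of \eqref{eq:taylor} is then at most
\begin{equation}\label{eq:alt}
(Cq^2)^q\prod_{j\in J}v_j\ \sum_\alpha\pi_\alpha x_\alpha^{2q}.
\end{equation}

\emph{Step 4: posterior spread.} Given $(S,O_S)$, draw two labels $\alpha$ and $\alpha'$ independently from the posterior, and put $X=\norm{\bxi_\alpha-\bxi_{\alpha'}}_h^2$. By Jensen's inequality, the mean of $\sum_\alpha\pi_\alpha x_\alpha^{2q}$ is at most $EX^q$. For fixed labels,
\begin{equation}\label{eq:pair}
\bar E(\pi_\alpha\pi_{\alpha'})\le\bar E(\pi_\alpha\pi_{\alpha'})^{1/2}
=(w_\alpha w_{\alpha'})^{1/2}\int\{P_{\bxi_\alpha}(o_S)P_{\bxi_{\alpha'}}(o_S)\}^{1/2}.
\end{equation}
For $t\ge1/2$, \eqref{eq:aff} now gives $Ee^{cX}\le e^{Cq}(\sum_\alpha w_\alpha^{1/2})^2\le2ne^{Cq}$. Since $\log n\le q$, it follows that $EX^q\le(Cq)^q$. Combining this with \eqref{eq:der}, \eqref{eq:alt} and $\sum_jv_j\le2k$, we obtain
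\[
|\phi^{(q)}(t)|\le(Ckq^3)^q\qquad(1/2\le t\le1).
\]

\emph{Step 5: polynomial approximation.} Let $\phi_0$ be the Taylor polynomial of $\phi-1/4$ at $1$, of degree $q-1$. Put $\varepsilon=c/(kq^2)$ with $c$ small. On $[1-\varepsilon,1]$, the Taylor remainder is at most $(Ckq^3\varepsilon)^q/q!\le2^{-q}$. By \eqref{eq:range}, $|\phi_0|\le\mH^2/4+n^{-5}$ on this interval.

The Markov brothers' inequality states that a polynomial $\phi_0$ of degree at most $q$ satisfies $\sup|\phi_0'|\le2q^2\varepsilon^{-1}\sup|\phi_0|$ on an interval of length $\varepsilon$. Thus
\[
\mD=\phi_0'(1)\le Ckq^4(\mH^2+n^{-5}),
\]
which is the first claim.

\emph{Step 6: imputations.} Let $Y=O_j-g_j^{G^*}(O_{-j})$ if $O_j\ne*$, and $Y=0$ otherwise. By \eqref{eq:rule}, the conditional mean of $Y$ given $O_{-j}$ is zero under $P$. Under $P_G$ it is $p'f_j$, where $p'=P_G(O_j\ne*\mid O_{-j})\ge c\rho_j$. Under $(P+P_G)/2$, it follows that
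\[
\mathrm{cov}(u,Y\mid O_{-j})=u_j(1-u_j)p'f_j,\qquad \bar E(Y^2\mid O_{-j})\le C\rho_j .
\]
The Cauchy--Schwarz inequality gives $\rho_j\chi_j^2f_j^2\le C\bar E\{(u-u_j)^2\mid O_{-j}\}$. Take expectations and sum over $j$.
\end{proof}

\section{An Exponential Inequality}\label{sec:exp}

Consider weights $\omega_{ij}\in[0,1]$, where $\omega_{ij}$ is a fixed function of $r_{ij}$. Call them \emph{balanced} if $E\omega_{ij}/p_{ij}$ depends on $i$ only through $h(i)$. Put
\[
\mL_\omega(\bM)=(nL)^{-1}\sum_{i,j}\omega_{ij}(m_{ij}-a_{ij})^2.
\]
In this section, $I$ is uniform on class $h$, and $O\sim P_{\bxi_I}$ given $I$. Thus $O\sim P$. Given $I$, the weight $\omega_{Ij}$ is independent of $O_{-j}$. For balanced weights, \eqref{eq:rule} therefore yields
\begin{equation}\label{eq:orth}
E[\omega_{Ij}\{g_j^{G^*}(O_{-j})-a_{Ij}\}\mid O_{-j}]=0 .
\end{equation}
In particular, $\bA_n^\circ$ minimizes $E\mL_\omega$ over all rules. When $\delta=0$, both $\omega_{ij}=1$ and $\omega_{ij}=1-r_{ij}$ are balanced. Define
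\[
Z_i=p\sum_j\omega_{ij}\big[\{g_j^G(O_{-j})-a_{ij}\}^2-\{g_j^{G^*}(O_{-j})-a_{ij}\}^2\big].
\]

\begin{lemma}\label{lem:exp}
For balanced weights and $\lambda=c/(k\log^4n)$ with $c$ small,
\[
n_h^{-1}\sum_{i:h(i)=h}E_i(We^{\lambda Z_i})\le1+Cn^{-2}.
\]
\end{lemma}

\begin{proof}
Write $Z=Z_I$, $\ell=\ell_I^G$, $\ell^*=\ell_I^{G^*}$ and $\norm f^2=\sum_j\rho_jf_j^2$. The left side is $E(We^{\lambda Z})$. We have $EW=1-\mH^2/2$ and $E(W-1)^2=\mH^2$. Since $\chi^{1/2}=2W/(1+W^2)$,
\begin{equation}\label{eq:chi}
\chi^2\le2W,\qquad 0\le1-\chi^2\le4(W-1)^2 .
\end{equation}

We first show that
\begin{equation}\label{eq:two}
E(\chi^2\norm f^2)\le C\mD,\qquad E(\chi^2Z)\le C\mD.
\end{equation}
For nonnegative functions of $O$, $E\le2\bar E$. Also $|\chi-\chi_j|\le4|u-u_j|$ and $|f_j|\le C$. The first bound thus follows from Lemma~\ref{lem:key}. For the second, write
\[
Z=p\sum_j\omega_{Ij}f_j^2+2p\sum_j\omega_{Ij}f_j\{g_j^{G^*}(O_{-j})-a_{Ij}\}.
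\]
The first sum is at most $\norm f^2$, because $p\omega_{Ij}\le\rho_j$. By \eqref{eq:orth}, the $j$th term of the second sum has mean zero after multiplication by $\chi_j^2$. The second sum therefore contributes to $E(\chi^2Z)$ at most
\[
C\sum_j\rho_jE\{|f_j|\,|\chi^2-\chi_j^2|\}
\le C\sum_jE\{\rho_j\chi_j|f_j|\,|u-u_j|+(u-u_j)^2\}\le C\mD.
\]
The last step uses $\rho_j\le1$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:key}. This proves \eqref{eq:two}.

Next let $\tau=C_2k\log n$ with $C_2$ large, and put $\mE=\{\ell\le\tau,\ \ell^*\le\tau\}$. Choose the constant in $\lambda$ so that $\lambda\tau\le1$. We have $-\ell^*\le Z\le\ell$ and $|Z|\le CL$. Summing Lemma~\ref{lem:tail} over the shells $C_1kt<\ell\le C_1k(t+1)$ gives $E(We^{\lambda\ell}1\{\ell>\tau\})\le Cn^{-3}$. The same lemma with $G=G^*$, together with $EW^2=1$, gives $E(W1\{\ell^*>\tau\})\le Cn^{-3}$. Thus
\begin{equation}\label{eq:off}
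E(W1_{\mE^c})+E(We^{\lambda Z}1_{\mE^c})\le Cn^{-3}.
\end{equation}

On $\mE$, we have $|Z|\le\tau$, and $Z^2\le4\tau\norm f^2$ by the Cauchy--Schwarz inequality. Insert $1=\chi^2+(1-\chi^2)$ and use \eqref{eq:chi}--\eqref{eq:off} and $L\le n$ to obtain
\[
E(Z1_{\mE})\le C(\mD+\tau\mH^2+n^{-2}),\qquad
E(Z^21_{\mE})\le C\tau(\mD+\tau\mH^2).
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, on $\mE$ we also have
\[
We^{\lambda Z}\le W+\lambda Z+\lambda^2Z^2+2\lambda|Z|\,|W-1|
\le W+\lambda Z+5\lambda^2Z^2+(W-1)^2/4 .
\]
It follows that
\[
E(We^{\lambda Z})\le1-\mH^2/4+C\lambda(\mD+\tau\mH^2)+Cn^{-2}.
\]
By Lemma~\ref{lem:key}, the third term is at most $\mH^2/4+Cn^{-5}$ when the constant in $\lambda$ is small enough.
\end{proof}

\section{Approximation by a Small Candidate}

The next lemma adapts the moment matching argument of Ghosal and van der Vaart (2001).

\begin{lemma}\label{lem:approx}
There is a nonrandom candidate $\bG^\dagger$ of size at most $s_n$ such that $\int|P_{G_h^\dagger}-P_{G_h^*}|\le Cn^{-5}$ for every $h$.
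\end{lemma}

\begin{proof}
Start from the $M_n$ groups. Each lies in an affine space of dimension at most $k_0$ and has diameter at most $C$ in the norm $\max_j\norm{\xi_j}$. By a volume comparison, it splits into at most $C^{k_0}$ subgroups of diameter at most $c_0$ in that norm.

Fix a subgroup and a member $\bxi_0$. For any member $\bxi_0+z$ and any complex $t$ with $|t|\le2$, Lemma~\ref{lem:cell}(d) gives
\[
\int|P_{\bxi_0+tz}|^2/P_{\bxi_0}\le\prod_j(1+4C\rho_j\norm{z_j}^2)\le\exp(4C\norm z_h^2)\le C.
\]
Hence $\int|P_{\bxi_0+tz}|\le C$. By Cauchy's formula, the coefficient of $t^l$ in $P_{\bxi_0+tz}$ has $L^1$ norm at most $C2^{-l}$. For each $o$, this coefficient is a polynomial of degree $l$ in $z$. Two distributions on the subgroup with the same moments up to degree $q$ therefore yield mixtures within $C2^{-q}$ in $L^1$.

By Carath\'eodory's theorem, the moments of the empirical distribution of the subgroup are matched by a distribution on at most $(q+1)^{k_0}$ of its distinct profiles. Doing this in every subgroup, and keeping the subgroup masses, uses at most $s_n$ atoms in total.

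It remains to round. Among the profiles, choose a basis of their span with maximal volume, and use it as the columns of $\bV$, padded with zeros. By Cramer's rule, every profile is $\bV\mathbf c$ with $\norm{\mathbf c}_\infty\le1$. The entries of $\bV$ are at most $C+\log n\le n$ in absolute value. Round $\bV$ and each $\mathbf c$ to $\Gamma$, and round the masses upward to $\Gamma$. Each coordinate of each atom moves by at most $2n^{-8}$, so the atom stays in $\Xi_h$. By Lemma~\ref{lem:cell}(c), its product density moves by at most $CLn^{-8}$ in $L^1$. The normalized masses move by at most $2n^{-9}$ in total.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Fix balanced weights. For a candidate $\bG$, let $W_i(\bG)$ and $Z_i(\bG)$ be the quantities above, evaluated at $O_i$ in class $h(i)$. The rows are independent. Apply the inequality between geometric and arithmetic means within each class, as in Zhang (2009). Lemma~\ref{lem:exp} then gives
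\[
E\prod_{i=1}^nW_i(\bG)e^{\lambda Z_i(\bG)}\le(1+Cn^{-2})^n\le C.
\]
Multiply by $e^{-\mathrm{pen}(\bG)}$, sum over the candidates and apply Markov's inequality. With probability at least $1-Cn^{-2}$, every candidate satisfies
\begin{equation}\label{eq:all}
\lambda\sum_iZ_i(\bG)\le2\log n+\Big\{\mathrm{pen}(\bG)-\sum_i\log W_i(\bG)\Big\}.
\end{equation}

By \eqref{eq:crit}, $\wh\bG$ minimizes the expression in braces. Lemma~\ref{lem:approx} and Markov's inequality give
\[
\sum_i\Pr\{W_i(\bG^\dagger)^2<1-1/(2n)\}\le2n\sum_hn_h\int|P_{G_h^\dagger}-P_{G_h^*}|\le Cn^{-3}.
\]
Outside these events, $\sum_i\log W_i(\bG^\dagger)\ge-1$. The expression in braces at $\wh\bG$ is then at most $\mathrm{pen}(\bG^\dagger)+1\le Ck(L+s_n)\log n$. Since $\sum_iZ_i(\wh\bG)=nLp\{\mL_\omega(\wh\bA_n)-\mL_\omega(\bA_n^\circ)\}$, we conclude that
\begin{equation}\label{eq:weighted}
\mL_\omega(\wh\bA_n)\le\mL_\omega(\bA_n^\circ)+\Delta_n/2
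\end{equation}
with probability at least $1-Cn^{-2}$.

For $\mL=\mL_{\rm all}$, take $\omega_{ij}=p_{ij}/\max_{i'}p_{i'j}$. For $\mL=\mL_{\rm mis}$, take $\omega_{ij}=(1-r_{ij})\exp(\eta_{ij}-\max_{i'}\eta_{i'j})$. The maxima are over the class of $i$. Both choices are balanced and satisfy $e^{-\delta}\mL\le\mL_\omega\le\mL$. Thus \eqref{eq:weighted} gives the first bound of the theorem. The losses are bounded and $E\mL_\omega(\bA_n^\circ)=\inf_gE\mL_\omega(g)\le R^*$, so the bound in expectation follows as well.

For the remaining bound, Lemma~\ref{lem:tail} and $E_iW\le n^{1/2}$ give $E_i\{W\exp(c\ell_i^G/k)\}\le Cn^3$ for small $c$. Repeat the argument for \eqref{eq:all} with $c\ell_i^G/k$ in place of $\lambda Z_i$. With probability at least $1-Cn^{-2}$,
\[
(c/k)\,nLp\,\mL_{\rm all}(\wh\bA_n)\le n\log(Cn^3)+2\log n+\mathrm{pen}(\bG^\dagger)+1\le Ckn\log n .
\]
This completes the proof. \qed

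\medskip
We also justify the use of empirical logits mentioned after C4. Under the conditions stated there, Chernoff's inequality shows that, with probability at least $1-n^{-2}$, all empirical logits are within one of $\mathrm{logit}(\rho_{hj})$. On this event, the random list of candidates contains $\bG^\dagger$, whose construction does not use $\bar\eta_{hj}$. The list is also contained in the nonrandom list with centers $\mathrm{logit}(\rho_{hj})$ and half-width $K+2$. Inequality \eqref{eq:all} holds for this larger list with new constants, and the rest of the proof is unchanged.

\section{Proofs of the Remaining Results}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
The first inequality is immediate. For the rank bound, we use a leverage argument of the kind in Forster and Warmuth (2002). Write $a_{ij}=\mathbf f_i\trans\mathbf b_j$ with vectors of length $r=\mathrm{rank}(\bA_n)$. For cell $(i,j)$, let $S$ be the set of other questions answered by unit $i$, and put
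\[
t_j=\mathbf b_j\trans\Big(\sum_{l\in S\cup\{j\}}\mathbf b_l\mathbf b_l\trans\Big)^{+}\mathbf b_j,
\]
where $+$ denotes the Moore--Penrose inverse. If $t_j\le1/2$, then $\mathbf b_j=\sum_{l\in S}c_l\mathbf b_l$ with $\sum_lc_l^2=t_j/(1-t_j)$, and we impute $\sum_lc_ly_{il}$. Otherwise we impute zero. This is a rule, and its mean squared error given $S$ is at most $Ct_j$ in both cases. The $t_j$ of the answered questions are the diagonal entries of a projection of rank at most $r$, so $\sum_jr_{ij}t_j\le r$. Since $t_j$ is independent of $r_{ij}$, we get $p\sum_jEt_j\le r$. This proves the rank bound.

For the exponential bound, impute the posterior mean of $a_j$ under $G_h^*$ given $O_{-j}$. Let $\pi_\alpha$ be the posterior masses of the distinct profiles in the class, and $w_\alpha$ their prior masses. The average risk in the class for question $j$ is
\[
\tfrac12E\sum_{\alpha\ne\alpha'}\pi_\alpha\pi_{\alpha'}\{a_j(\bxi_\alpha)-a_j(\bxi_{\alpha'})\}^2.
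\]
By the calculation in \eqref{eq:pair} and by \eqref{eq:aff}, it is at most $C(\sum_\alpha w_\alpha^{1/2})^2e^{-c\gamma^2}\le Cn_0e^{-c\gamma^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) The risk is minimized by the conditional mean of $a_{ij}$ given all the data. The pairs $(\bxi_i,O_i)$ are independent, so this mean is $E(a_{ij}\mid O_i)$. On $\{r_{ij}=0\}$ it is a function of $O_{i,-j}$, and the function is the same for all members of a class. It therefore defines a rule. Given the profiles, the risk of that rule is at least $R^*_{\rm mis}$.

(b) We use two families of matrices indexed by independent uniform signs. In the first, all rows are equal, and column $j$ equals $\pm\varepsilon$ with its own sign, where $\varepsilon=(4np)^{-1/2}$. Here $R^*_{\rm all}=0$.

For the second, divide the questions into $r$ blocks of size at least $L/(2r)$, and identify rows that are constant on blocks with points of $\mathbb R^r$. Choose $s$ points from a grid of spacing $\kappa^{-1/2}$ in $[-1/2,1/2]^r$. Give each of the first $s-1$ units its own point, and add $\pm\varepsilon$ to its entire row with its own sign, where now $\varepsilon=(4Lp)^{-1/2}\le\kappa^{-1/2}/4$. Give all other units the last point. Distinct rows differ by at least $\kappa^{-1/2}/2$ on some block, so $\gamma^2\ge C_0\log(n)/8$. For large $C_0$, Theorem~\ref{thm:oracle} gives $R^*_{\rm all}\le n^{-3}$.

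In either family, consider a cell that depends on a sign. Condition on all other signs and on the cell being missing. The two possible laws of the data have Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two values of the cell differ by $2\varepsilon$, so the conditional Bayes risk is at least $\varepsilon^2/2$. The cell is missing with probability at least $1/2$.

The Bayes risks for $\mL_{\rm mis}$ in the two families are therefore at least $L/(16nLp)$ and $(s-1)/(16nLp)$. The larger of these is at least $(L+s)/(64nLp)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In case (a), the rounded answers divided by $b$ are independent signs with means $a_{ij}/b$. They satisfy C1 with $\vartheta=\mathrm{artanh}$ and $\mathcal Z=[-1+1/K,1-1/K]$. Apply Theorem~\ref{thm:main} and rescale.

Under any answer laws on $[-b,b]$, an oracle could round the answers, apply a rule for rounded answers and average over the rounding. By Jensen's inequality, the oracle risk for those laws is at most $R^*$. Equality holds for the two-point laws themselves.

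In case (b), clipping at $b=C\log n$ changes each mean by at most $n^{-5}$ when $C$ is large. The rounded data are then within $nL\cdot n^{-5}\le n^{-3}$ in total variation of the two-point model with means $a_{ij}$. The losses are at most $4b^2$, so the bounds of case (a) carry over.
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.

Chen, X., Niu, X., Xu, G. and Zhu, J. (2026). Noisy matrix completion under informative missingness. arXiv:2610.04859.

Chen, Y., Fan, J., Ma, C. and Yan, Y. (2019). Inference and uncertainty quantification for noisy matrix completion. \emph{Proc. Natl. Acad. Sci. USA} 116, 22931--22937.

Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} 64, 76--102.

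Gao, C., Lu, Y., Ma, Z. and Zhou, H. H. (2016). Optimal estimation and completion of matrices with biclustering structures. \emph{J. Mach. Learn. Res.} 17.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 1233--1263.

Guo, D., Wu, Y., Shamai, S. and Verd\'u, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory} 57, 2371--2385.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37, 1647--1684.

Kim, J. K. and Fuller, W. (2004). Fractional hot deck imputation. \emph{Biometrika} 91, 559--578.

Klopp, O. (2015). Matrix completion by singular value thresholding: sharp bounds. \emph{Electron. J. Stat.} 9, 2348--2369.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.} 39, 2302--2329.

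Liu, D. and Weng, H. (2024). Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.

Mao, X., Wang, H., Wang, Z. and Yang, S. (2024). Mixed matrix completion in complex survey sampling under heterogeneous missingness. arXiv:2402.03954.

Mao, X., Wang, Z. and Yang, S. (2019). Matrix completion for survey data prediction with multivariate missingness. arXiv:1907.08360.

Mao, X., Wong, R. K. W. and Chen, S. X. (2021). Matrix completion under low-rank missing mechanism. \emph{Statist. Sinica} 31, 2005--2030.

Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 385--403.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 131--148.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.} 48, 738--762.

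Si, Y. and Reiter, J. P. (2013). Nonparametric Bayesian multiple imputation for incomplete categorical variables in large-scale assessment surveys. \emph{J. Educ. Behav. Stat.} 38, 499--521.

Soloff, J. A., Guntuboyina, A. and Sen, B. (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. \emph{J. R. Stat. Soc. B} 87, 1--32.

Vermunt, J. K., van Ginkel, J. R., van der Ark, L. A. and Sijtsma, K. (2008). Multiple imputation of incomplete categorical data using latent class analysis. \emph{Sociol. Methodol.} 38, 369--397.

Wang, W. and Stephens, M. (2021). Empirical Bayes matrix factorization. \emph{J. Mach. Learn. Res.} 22.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. \emph{Statist. Sinica} 19, 1297--1318.

Zhong, X., Su, C. and Fan, Z. (2022). Empirical Bayes PCA in high dimensions. \emph{J. R. Stat. Soc. B} 84, 853--878.

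\endgroup
\end{document}
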